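\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\proof{\noindent{\it Proof.~~}}
\def\qed{\hfill$\Box$\medskip}
\def\E{\mathbf{E}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\HH{\mathbb{H}}
\def\la{\langle}
\def\ra{\rangle}
\def\re{\operatorname{Re}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Sharp Adaptive Estimation for the Jump-Diffusion CIR Model}

\bigskip\bigskip

{\narrower
\noindent\textit{Abstract:} A jump-diffusion CIR process is observed at low frequency, and its drift, volatility and L\'evy density are all unknown. We find the exact asymptotic minimax risk, constant included, for estimating the L\'evy density over Sobolev balls in weighted $L^2$. It is attained by an estimator which knows neither the smoothness nor the radius. A second estimator is strongly consistent in weighted $L^1$ for every stationary model. We also show that a root-$n$ risk bound stated earlier for this problem cannot hold.
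\par}

\section{Introduction and main results}

The \textit{jump-diffusion CIR model} adds positive jumps to the interest rate model of Cox et al.\ (1985). It is the nonnegative solution of
\begin{equation}\label{sde}
dX(t)=b(\beta-X(t))dt+\sqrt{2cX(t)}\,dB(t)+\int_0^\infty zN(dt,dz),
\end{equation}
where $\beta,b,c>0$, $B$ is a Brownian motion and $N$ is an independent Poisson random measure with intensity $k(z)\,dt\,dz$; see Fu and Li (2010). A stationary law $\eta$ exists exactly when
\begin{equation}\label{log}
\int_0^\infty\log(1+z)k(z)dz<\infty;
\end{equation}
see Li (2011, Chapter~3), also for the formulas below. We observe the stationary process at the times $0,1,\dots,n$ and write $X_j=X(j)$. Other sampling steps reduce to this one by rescaling time. Put $a=b\beta$, $\alpha=a/c$, $\sigma=c(1-e^{-b})/b$, $\theta=e^{-b}/\sigma$ and
\[
\phi(\lambda)=b\lambda+c\lambda^2,\quad \psi_0(\lambda)=\int_0^\infty(1-e^{-\lambda z})k(z)dz,\quad \psi(\lambda)=a\lambda+\psi_0(\lambda),\quad v(\lambda)=\frac{\theta\sigma\lambda}{1+\sigma\lambda}.
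\]
On $\HH=\{\re\lambda\ge0\}$ we have $\E e^{-\lambda X_0}=L(\lambda)$ and $\E[e^{-\lambda X_1}|X_0=x]=Q(\lambda)e^{-xv(\lambda)}$, where
\begin{equation}\label{LQ}
L(\lambda)=\Big(1+\frac{c\lambda}b\Big)^{-\alpha}\exp\Big\{-\int_0^\lambda\frac{\psi_0}\phi\Big\},\qquad
Q(\lambda)=(1+\sigma\lambda)^{-\alpha}\exp\Big\{-\int_{v(\lambda)}^\lambda\frac{\psi_0}\phi\Big\}.
\end{equation}
The one-step transition density is denoted by $p(x,y)$.

The estimation of $k$ in this model was taken up by Xu (2013), the closest earlier work. With $(\beta,b,c)$ known, Xu defined a minimum distance estimator on a compact class $K_R$ of densities lying below a known envelope and obeying known variation bounds. Theorem~1.2 there gives strong consistency in $L^1(\mu)$, where $\mu(dz)=(1\wedge z)dz$, and Theorem~1.3 there states a risk bound $O(n^{-1/2})$ under an exponential moment condition. Parametric problems for such processes were treated by Huang et al.\ (2011) and Barczy et al.\ (2018). Jongbloed et al.\ (2005) and Belomestny (2011) recovered jump characteristics from the stationary law, an idea we also use. The former deal with Ornstein--Uhlenbeck processes and the latter with affine processes whose nonnegative coordinates do not jump, so neither covers (\ref{sde}). For L\'evy processes, rates and adaptation were studied by Neumann and Reiss (2009), Comte and Genon-Catalot (2010) and Kappus (2014), and information bounds by Trabs (2015).

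In this paper we remove every restriction but (\ref{log}) from the consistency theorem, show that the root-$n$ bound is false, and replace it by an exact asymptotic risk. Exact risks go back to Pinsker (1980). Our local formulation follows Golubev (1991), the use of the van Trees inequality follows Belitser and Levit (1995), and blockwise shrinkage comes from Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2002). The particular difficulty here is that inverting the empirical stationary law wastes information. We recover it from a growing number of conditional moment identities, in the spirit of the parametric work of Singleton (2001) and Carrasco et al.\ (2007).

We now define the estimators. Let $\Pi$ be the law of $(X_0,X_1)$, with coordinates $(x,y)$. For $n\ge2$ let $\Pi_nf=n^{-1}\sum_{j=1}^nf(X_{j-1},X_j)$, $\hat L(\lambda)=\Pi_ne^{-\lambda y}$ and $d=\lceil\log n\rceil$. For $l=1,2$ let $\hat v_l>0$ solve
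\begin{equation}\label{vhat}
\hat L(\hat v_l+1)/\hat L(\hat v_l)=\Pi_n(e^{-x-ly})/\hat L(l).
\end{equation}
As $1/v(l)=e^b/l+1/\theta$, the equations $v(l)=\hat v_l$ determine a pair $(\hat b,\hat c)$. If this does not give a unique pair in $(0,\infty)^2$, put $\hat b=\hat c=1$. Let $\hat\phi,\hat v,\hat\theta$ be the plug-in versions of $\phi,v,\theta$. Since $\psi=-\phi L'/L$ and
\[
\Psi(\lambda):=\psi(\lambda+1)-\psi(\lambda)=a+\int_0^\infty e^{-\lambda z}(1-e^{-z})k(z)dz,
\]
we set, with $l$ running over integers,
\begin{equation}\label{ahat}
\hat\psi=-\frac{\hat\phi\hat L'}{\hat L},\qquad\hat\Psi(\lambda)=\hat\psi(\lambda+1)-\hat\psi(\lambda),\qquad
\hat a=\min_{1\le l\le n}\Big\{\hat\Psi(l)+\frac{l^{3/2}}{\sqrt n\,\hat L(l+1)}\Big\}.
\end{equation}
The first estimator is
\[
\check k_n(z)=\frac{f_n^+(z)1_{\{z\le z_n\}}}{1-e^{-z}},\qquad
f_n(z)=\frac1{2\pi}\int_{-d}^d\Big(1-\frac{|u|}d\Big)e^{(1+iu)z}\{\hat\Psi(1+iu)-\hat a\}du,
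\]
where $z_n=\sup\{z\in[0,n]:\int_0^zf_n^+\le(\hat\psi(1)-\hat a)^+\}$, and $f_n=0$ if a denominator in the integrand vanishes.

For the second estimator, fix an integer $q\ge1$ and put
\[
w(z)=(1-e^{-z})^q,\qquad G(y)=yw(y),\qquad Z_{ml}(\zeta)=\{L(\zeta)e^{-mx}-L(m+\zeta)\}e^{-ly}.
\]
Define $\hat Z_{ml}(\zeta)$ likewise with $\hat L$. Let $Z$ and $\hat Z$ be the vectors with entries $Z_{ml}(\theta)$ and $\hat Z_{ml}(\hat\theta)$, $1\le m,l\le d$. Let $\hat t$ minimize the strictly convex function $\Pi_n(G-t\cdot\hat Z)^2+|t|^2/d$, and put $\hat V=\Pi_n(G-\hat t\cdot\hat Z)^2$. We estimate the Fourier transform of $wk$ by
\begin{equation}\label{Y}
Y(u)=\sum_{j=0}^{q-1}(-1)^j\binom{q-1}j\{\hat\Psi(j+iu)-\hat a\}
+\frac{\hat\phi(iu)}{\hat L(iu)}\sum_{m,l=1}^d\hat t_{ml}\,\Pi_n\big[\hat Z_{ml}(\hat v(l+iu))e^{-iuy}\big].
\end{equation}
The sets $I=\{u:j^2\le|u|<(j+1)^2\}$, $j\ge0$, are called \textit{blocks}, and $\|f\|_I^2=(2\pi)^{-1}\int_I|f|^2$. A block is \textit{admissible} if $|\hat L(l+iu)|\ge(1+u^2)/\sqrt n$ on it for $l=0,\dots,q$. Let $\hat g_n$ be the real function whose Fourier transform equals
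\begin{equation}\label{stein}
\big(1-\hat\Sigma_I/\|Y\|_I^2\big)^+Y,\qquad\mbox{where }\hat\Sigma_I=(1+1/d)\,n^{-1}\hat V\,\|(\hat\phi/\hat L)(i\cdot)\|_I^2,
\end{equation}
on each admissible block and vanishes elsewhere. On $(0,\infty)$ put $\hat k_n=\hat g_n^+/w$ if $\|\hat g_n\|\le n$, and $\hat k_n=0$ otherwise. Here $\|\cdot\|$ is the $L^2$-norm.

To describe the risk, fix $r_0\in(0,1)$ and finite constants $M_r$. Let $\M$ be the set of $k\ge0$ with $\int z^rk(z)dz\le M_r$ for $r=r_0,1,2,\dots$. Functions on $(0,\infty)$ are extended by zero, $\F f(u)=\int e^{-iuz}f(z)dz$ and $|f|_s^2=(2\pi)^{-1}\int|u|^{2s}|\F f(u)|^2du$. Given $s,R>0$ and a centre $k_0\ge0$ with $wk_0\in H^s(\mathbb R)$, for instance $k_0=0$, let
\[
\K=\{k\in\M:|w(k-k_0)|_s^2\le R\}.
\]
Define
\[
A=\sigma^{-\alpha}\exp\Big\{-\int_\theta^\infty\frac{\psi_0}\phi\Big\},\qquad D(y)=\int_0^\infty\frac{e^{-2\theta x}}{p(x,y)}\eta(dx),\qquad W(k)=\frac{c^2}{A^2}\int_0^\infty\frac{G(y)^2}{D(y)}dy
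\]
and, with $\kappa=2\alpha+5$,
\begin{equation}\label{risk}
\mathcal R_n(k)=\frac{\kappa+2s}\kappa\,R^{\frac\kappa{\kappa+2s}}\Big(\frac{s\,W(k)}{\pi(\kappa+s)(\kappa+2s)\,n}\Big)^{\frac{2s}{\kappa+2s}}.
\end{equation}
We shall see that $W$ is bounded away from $0$ and $\infty$ on $\K$. The following results hold for all $\beta,b,c>0$.

\begin{theorem}\label{t1}
For every $k$ satisfying (\ref{log}), we have $(\hat a,\hat b,\hat c)\to(a,b,c)$ and $\mu(|\check k_n-k|)\to0$ almost surely.
\end{theorem}

\begin{theorem}\label{t2}
For every class $\K$ as above,
\[
\limsup_{n\to\infty}\,\sup_{k\in\K}\frac{\E_k\|w(\hat k_n-k)\|^2}{\mathcal R_n(k)}\le1.
\]
\end{theorem}

\begin{theorem}\label{t3}
Suppose that $k_0$ has finite moments of orders $r_0,1,2,\dots$, is bounded away from zero on compact subsets of $(0,\infty)$, and that $wk_0\in H^s(\mathbb R)$. For $0<\delta\le1$ let $\K_\delta=\{k:|k-k_0|\le\delta k_0,\ |w(k-k_0)|_s^2\le R\}$. Then
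\[
\lim_{n\to\infty}\,\inf_{\tilde k_n}\,\sup_{k\in\K_\delta}\frac{\E_k\|w(\tilde k_n-k)\|^2}{\mathcal R_n(k)}=1.
\]
The infimum runs over all estimators, including those which use $\beta,b,c,s,R$ and $k_0$.
\end{theorem}

Thus the constant in (\ref{risk}) is exact near every such $k_0$, and ignorance of $\beta,b,c,s,R$ costs nothing to first order.

\begin{proposition}\label{p4}
Let $0<z_1<z_2$ and $\epsilon>0$. For any estimators $\tilde k_n$ there is a $C^1$ function $k\ge0$, supported in $[z_1,z_2]$ and with $\|k\|_{C^1}\le\epsilon$, such that $\limsup_nn^{1/6}\E_k\mu(|\tilde k_n-k|)=\infty$.
\end{proposition}

\begin{remark}\rm
(i) For small $\epsilon$, the density in Proposition~\ref{p4} lies in $K_R$ whenever the envelope is bounded away from zero on $[z_1,z_2]$. Its $L$ is finite on $(-b/c,\infty)$, so it meets the moment condition of Xu (2013) when $b\ge\log2$. Hence Theorem~1.3 of that paper fails. Its proof applies the bounded inverse theorem to a compact convex set instead of a Banach space.

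(ii) The centre $k_0(z)=z^{-1-\nu}e^{-z}$, $\nu<1$, is allowed when $s<q-\nu-1/2$ and $r_0>\nu$. So exponential, gamma and tempered stable jumps are covered, for any $s$ if $q$ is large.

(iii) For $q=1$ we have $w\asymp1\wedge z$, so Theorem~\ref{t2} also bounds the $L^1(\mu)$-risk on bounded intervals. We do not claim an exact constant for that loss.
\end{remark}

Section~2 collects properties of the model and solves the variance minimization behind (\ref{Y}). Theorems~\ref{t1} and~\ref{t2} are proved in Section~3, and Theorem~\ref{t3} and Proposition~\ref{p4} in Section~4.

{\bf Notation:} We write $\gamma=\alpha+2$, so that $\kappa=2\gamma+1$, and $A_0=AL(\theta)$, $\la\lambda\ra=1+|\lambda|$. The natural filtration of the chain is $(\mathscr F_j)$, and $\|\cdot\|_r$ is the $L^r$-norm of a random variable. Constants $C$ may depend on $\beta,b,c,q$ and on the class under consideration.

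\section{Regularity, mixing and minimal variance}

The function $v$ maps $\HH$ into a bounded subset of $\HH$, and $|v(\lambda)-\theta|\le C/\la\lambda\ra$. Direct computation gives
\begin{equation}\label{ids}
\phi v'=\phi\circ v,\qquad L=Q\cdot(L\circ v),\qquad-\phi Q'/Q=\psi-\psi\circ v.
\end{equation}
From $\Pi e^{-mx-\lambda y}=Q(\lambda)L(m+v(\lambda))$ we obtain the moment identities
\begin{equation}\label{zero}
\Pi\big[Z_{ml}(v(l+\lambda))e^{-\lambda y}\big]=0,\qquad\lambda\in\HH.
\end{equation}
Let $\Gamma$ be the gamma density with shape $\alpha$ and scale $\sigma$. Note that $e^{-xv}$ is the Laplace transform of a sum of Poisson$(\theta x)$ many exponential variables of mean $\sigma$. By (\ref{LQ}), $p(x,\cdot)=\Gamma*\rho_x$ for a probability measure $\rho_x$ on $[0,\infty)$. In the same way $\eta$ has a density $p_\infty$, which has the gamma density with shape $\alpha$ and scale $c/b$ as a convolution factor.

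\begin{lemma}\label{l21}
The following hold uniformly in $k\in\M$ and $\lambda\in\HH$.

{\rm(i)} $|\psi(\lambda)/\phi(\lambda)|\le C/\la\lambda\ra$ and $|L(\lambda)|\asymp|Q(\lambda)|\asymp\la\lambda\ra^{-\alpha}$. For $|\lambda|\ge1$,
\[
\lambda^\alpha L(\lambda)=A_0+O(|\lambda|^{r_0-1}),\qquad\lambda^\alpha Q(\lambda)=A+O(|\lambda|^{r_0-1}).
\]

{\rm(ii)} Each moment of $\eta$ is bounded, and $|\E[X_1^je^{-\lambda X_1}|X_0=x]|\le C(1+x)^2\la\lambda\ra^{-\alpha}$ for $j=0,1,2$.

{\rm(iii)} $p(x,y)\ge C^{-1}e^{-\theta x}\Gamma(y)$. In particular $0<D\le C/\Gamma$ a.e.
\end{lemma}

\proof On $\HH$ we have $|\psi_0(\lambda)|\le C(|\lambda|\wedge|\lambda|^{r_0})$ and $|\phi(\lambda)|\asymp|\lambda|\la\lambda\ra$. Integrate from $0$ to $|\lambda|$ and then along an arc to $\lambda$. This shows that $\int_0^\lambda\psi_0/\phi$ is bounded and equals $\int_0^\infty\psi_0/\phi+O(|\lambda|^{r_0-1})$, which gives (i).

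Up to sign, the cumulants of $\eta$ are the derivatives of $\psi/\phi$ at zero, so they are bounded. Since $xv-\log Q$ is a Bernstein function, its first two derivatives are bounded on $\HH$ by their moduli at zero, hence by $C(1+x)$. Differentiating $Qe^{-xv}$ gives (ii). Finally $\rho_x(\{0\})=\lim_{\lambda\to\infty}(1+\sigma\lambda)^\alpha Q(\lambda)e^{-xv(\lambda)}=A\sigma^\alpha e^{-\theta x}$, which gives (iii).\qed

The coupling in the next proof is standard; compare Li and Ma (2015).

\begin{lemma}\label{l22}
Under (\ref{log}) the chain $(X_j)$ is ergodic. For $k\in\M$, $r\ge2$ and any $f\in L^{2r}(\Pi)$,
\[
\|(\Pi_n-\Pi)f\|_r\le C_rn^{-1/2}\|f(X_0,X_1)\|_{2r}.
\]
\end{lemma}

\proof The Poisson representation at time $m$ shows that the transition kernels satisfy $P_m(x,\cdot)\ge e^{-\theta_mx}P_m(0,\cdot)$ with $\theta_m=b/(c(e^{bm}-1))$. So chains started at $x$ and $x'$ can be made to agree from time $m$ on, with probability at least $1-\theta_m(x+x')$. This implies ergodicity.

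Extend the chain to negative times and put $f_j=f(X_{j-1},X_j)-\Pi f$. Coupling with a stationary chain started independently, and using H\"older's inequality, we get $\|\E[f_j|\mathscr F_{j-m}]\|_r\le Ce^{-bm/(2r)}\|f_1\|_{2r}$. Now write $f_j=\sum_{m\ge0}(\E[f_j|\mathscr F_{j-m}]-\E[f_j|\mathscr F_{j-m-1}])$. For fixed $m$ the terms are martingale differences in $j$. Apply Burkholder's inequality and sum over $m$.\qed

For $k_n,k\in\M$, write $k_n\Rightarrow k$ if the corresponding functions $\psi$ converge pointwise on $[0,\infty)$.

\begin{lemma}\label{l23}
If $k_n\Rightarrow k$, then $A$ and $L$ converge, and the law of $(X_0,\dots,X_m)$ converges in total variation for each $m$. Along a subsequence, $p_\infty$, $p$ and $D$ converge a.e. Moreover, $\K$ is sequentially compact for $\Rightarrow$.
\end{lemma}

\proof The quantities $A,L,Q$ converge by dominated convergence. The convolutions of a fixed density with weakly convergent probability measures converge in $L^1$. Hence $p_\infty$ and each $p(x,\cdot)$ converge in $L^1$, and so do the joint densities. Along a subsequence $p_\infty$ and $p$ converge a.e., and then so does $D$ by Lemma~\ref{l21}(iii) and bounded convergence.

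For $k\in\K$ we have $|\F(wk)|\le M_1$, so $wk$ is bounded in $H^s$. Weak limit points correspond to members of $\K$. The moment bounds of orders $r_0$ and $1$ make the contributions of small and large $z$ to $\psi_0$ uniformly small, so weak convergence implies $\Rightarrow$.\qed

Define
\[
V(k)=L(\theta)^2\int_0^\infty\frac{G^2}D=\frac{A_0^2}{c^2}W(k),\qquad V_d(k)=\min_t\big\{\Pi(G-t\cdot Z)^2+|t|^2/d\big\}.
\]

\begin{lemma}\label{l24}
For $k\in\M$, the squared distance in $L^2(\Pi)$ from $G$ to the span of $\{Z_{ml}(\theta):m,l\ge1\}$ is $V(k)$. The functionals $V$ and $W$ are continuous for $\Rightarrow$. On $\K$ they are bounded away from $0$ and $\infty$, and $V_d\downarrow V$ uniformly.
\end{lemma}

\proof Let $H\in L^2(\Pi)$ be orthogonal to the span. Then
\[
L(\theta)\Pi(He^{-mx-ly})=L(m+\theta)\Pi(He^{-ly}),\qquad m\ge0,\ l\ge1.
\]
By the Stone--Weierstrass theorem in the variables $(e^{-x},e^{-y})$, the signed measure $H\Pi$ has the form $e^{-\theta x}\eta(dx)h(y)dy$. Thus $H=e^{-\theta x}h(y)/p(x,y)$. Conversely, every $H\in L^2(\Pi)$ of this form is orthogonal to the span. For such $H$ we have $\Pi H^2=\int h^2D$ and $\Pi(GH)=L(\theta)\int Gh$. The squared distance is therefore $\sup_H(\Pi(GH))^2/\Pi H^2=V(k)$. In particular $0<V\le\Pi G^2$ and $V_d\downarrow V$ pointwise.

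Let $k_n\Rightarrow k$. By Lemmas~\ref{l21}(ii) and~\ref{l23}, $V_d(k_n)\to V_d(k)$ for each $d$, so $\limsup V(k_n)\le V(k)$. Lemma~\ref{l23} and Fatou's lemma give $\liminf V(k_n)\ge V(k)$. The remaining claims follow from compactness and Dini's argument.\qed

\begin{remark}\rm
We always have $V<\Pi G^2$. Otherwise $p(x,y)=e^{-\theta x}h(y)/G(y)$, which cannot integrate to one in $y$ for a.e.\ $x$. By Lemmas~\ref{l33} and~\ref{l34} below, the second sum in (\ref{Y}) lowers the noise level by the factor $V/\Pi G^2$.
\end{remark}

\section{Consistency and sharp risk bound}

We begin with a fixed $k$ which satisfies only (\ref{log}). No mixing rate is used in this part: the errors at large arguments are controlled by martingales. Put $\delta_n=n^{-1/2}\log n$. Let $\mathbb D$ be the closed disc with diameter $[v(1),\theta]$, which contains $v(\lambda)$ for $\re\lambda\ge1$, and let $E_n=-\phi\hat L'/\hat L-\psi$.

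\begin{lemma}\label{l31}
Almost surely, $|\hat b-b|+|\hat c-c|=O(\delta_n)$, $\hat\psi(1)\to\psi(1)$, and $E_n,E_n'\to0$ uniformly on $\mathbb D$. Moreover, uniformly for $\re\lambda\ge1$ and $|\lambda|\le2n$ with $\hat L(\lambda)\ne0$,
\begin{equation}\label{as}
\hat\psi(\lambda)-\psi(\lambda)=E_n(v(\lambda))+O\Big(\frac{\delta_n|\lambda|^2}{|\hat L(\lambda)|\re\lambda}\Big).
\end{equation}
For large $n$, $|\hat L(\lambda)|\ge(\log n)^{-C}$ whenever $\re\lambda\ge1$ and $|\lambda|\le2\log^3n$.
\end{lemma}

\proof By the ergodic theorem and Vitali's theorem, $\hat L\to L$ locally uniformly on $\{\re\lambda>0\}$, with all derivatives. As $L$ has no zeros, the claim on $E_n$ follows. For $m=0,1$ let
\[
e_m(\lambda)=\Pi_ne^{-mx-\lambda y}-Q(\lambda)\hat L(m+v(\lambda)).
\]
This analytic function is bounded by $2$, and up to $O(1/n)$ it is an average of bounded martingale differences. Apply Azuma's inequality on a grid of mesh $1/n$ and the Borel--Cantelli lemma. We get $e_m=O(\delta_n)$ on $\{\re\lambda\ge1/2,|\lambda|\le3n\}$. By Cauchy's estimate, $e_0'(\lambda)=O(\delta_n/\re\lambda)$ in the range of (\ref{as}).

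Let $\Theta(\zeta)=L(\zeta+1)/L(\zeta)$ and define $\hat\Theta$ likewise. By log-convexity $\hat\Theta$ is strictly increasing, and by (\ref{LQ}),
\begin{equation}\label{Theta}
(\log\Theta)'(\zeta)\ge\alpha(b/c+\zeta+1)^{-2}.
\end{equation}
The bounds on $e_0(l)$ and $e_1(l)$ show that $\hat\Theta(v(l))$ differs from the right side of (\ref{vhat}) by $O(\delta_n)$. Since $\hat\Theta'\to\Theta'$ near $v(l)$, we get $\hat v_l-v(l)=O(\delta_n)$. This proves the claims on $\hat b,\hat c$ and $\hat\psi(1)$.

Differentiating $\hat L=Q\cdot(\hat L\circ v)+e_0$ and using (\ref{ids}), we find
\[
E_n=E_n\circ v-\{(\psi+E_n\circ v)e_0+\phi e_0'\}/\hat L.
\]
For $\re\lambda\ge1$ we have $|\psi(\lambda)|\le C|\lambda|$, $|\hat L'(\lambda)|\le1/\re\lambda$ and $\hat\phi/\phi=1+O(\delta_n)$, so (\ref{as}) follows. Finally, $|L'/L|\le C/|\lambda|$ there, so $|Q(\lambda)|\ge|L(\lambda)|\ge C^{-1}|\lambda|^{-C}$. Together with $e_0=O(\delta_n)$, this gives the last claim.\qed

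\noindent\textit{Proof of Theorem~\ref{t1}.} Since $|v(\lambda+1)-v(\lambda)|\le C|\lambda|^{-2}$, Lemma~\ref{l31} gives
\begin{equation}\label{Psi}
|\hat\Psi(\lambda)-\Psi(\lambda)|\le o(1)|\lambda|^{-2}+O(n^{-1/3}),\qquad\re\lambda\ge1,\ |\lambda|\le\log^3n.
\end{equation}
For $\log^3n<l\le n$, it shows that $|\hat\Psi(l)-\Psi(l)|$ is eventually at most $o(1)$ plus the penalty in (\ref{ahat}). As $\Psi(l)\ge a$, we get $\liminf\hat a\ge a$. Also $\limsup\hat a\le\Psi(l)$ for each $l$, and $\Psi(l)\downarrow a$. Hence $\hat a\to a$.

Let $g=(1-e^{-z})k$ and let $K_d$ be the Fej\'er kernel. By (\ref{Psi}), uniformly in $z$,
\[
e^{-z}f_n(z)=K_d*(e^{-\cdot}g)(z)+(a-\hat a)K_d(z)+o(1).
\]
Thus $f_n^+\to g$ in $L^1[0,T]$ for each $T$. Moreover $m_n:=(\hat\psi(1)-\hat a)^+\to\int g$. For $g_n=f_n^+1_{(0,z_n]}$ and $n\ge T$ we have $\int_0^T(f_n^+-g_n)=(\int_0^Tf_n^+-m_n)^+\to0$, and $\int g_n\le m_n$. Therefore $\limsup\int|g_n-g|\le2\int_T^\infty g$. Let $T\to\infty$ and use $1-e^{-z}\asymp1\wedge z$.\qed

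For the rest of this section, $k\in\K$, $g=wk$ and $U_0=n^{1/(\kappa+2s)}$. An event holds \textit{with high probability} if its complement has probability $O(n^{-m})$ for every $m$, uniformly on $\K$. As in Erd\H os et al.\ (2013), $\xi\prec\zeta$ means that for every $\epsilon>0$, $|\xi|\le n^\epsilon\zeta$ with high probability. We write $\xi=o_*(\zeta)$ if for some $\epsilon>0$, $|\xi|\le n^{-\epsilon}\zeta$ with high probability. Both are understood simultaneously in all indices, blocks and arguments involved.

Lemma~\ref{l22}, Markov's inequality on a grid of mesh $1/n$, and $\max_{j\le n}X_j\prec1$ give
\begin{equation}\label{emp}
(\Pi_n-\Pi)(y^je^{-mx-\lambda y})\prec n^{-1/2},\qquad j=0,1,2,\quad m=0,\dots,2d,\quad\lambda\in\HH,\ |\lambda|\le2n.
\end{equation}
We shall also use the identity
\begin{equation}\label{exact}
\hat\psi-\psi=\frac{\hat\phi}{\hat L}\,(\Pi_n-\Pi)\Big[\Big(y-\frac\psi\phi\Big)e^{-\lambda y}\Big]+\Big(\frac{\hat\phi}\phi-1\Big)\psi.
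\end{equation}

\begin{lemma}\label{l32}
{\rm(i)} On $\HH$ we have $\hat\phi/\phi-1\prec n^{-1/2}$ and $\hat v-v\prec n^{-1/2}$. Also $\hat\theta-\theta\prec n^{-1/2}$.

{\rm(ii)} $|\hat t|\prec1$, $\hat V=\Pi(G-\hat t\cdot Z)^2+o_*(1)$ and $V\le\Pi(G-\hat t\cdot Z)^2\le V_d+o_*(1)$. Here $\Pi$ acts with $\hat t$ held fixed.

{\rm(iii)} If $q=1$, then $\hat a-a=o_*(U_0^\gamma n^{-1/2})$.
\end{lemma}

\proof (i) By (\ref{emp}) and (\ref{Theta}), $\hat v_l-v(l)\prec n^{-1/2}$. Hence $|\hat b-b|+|\hat c-c|\prec n^{-1/2}$, and the claims follow from the formulas for $\phi,v,\theta$.

(ii) Comparison with $t=0$ shows that $\hat t$ and the minimizer defining $V_d$ both have norm $\prec1$. By (i), (\ref{emp}) and the Lipschitz continuity of $L$, the coefficients of the quadratic polynomials $\Pi_n(G-t\cdot\hat Z)^2$ and $\Pi(G-t\cdot Z)^2$ differ by $\prec n^{-1/2}$. There are $O(d^4)$ coefficients. Now use Lemma~\ref{l24}.

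(iii) Since $|(y-\psi(l)/\phi(l))e^{-ly}|\le C/l$, Lemma~\ref{l22} and (\ref{exact}) give
\[
\hat\Psi(l)-\Psi(l)\prec\frac l{\sqrt n\,\hat L(l+1)},\qquad1\le l\le n.
\]
With high probability $\hat L(l+1)\asymp l^{-\alpha}$ whenever $l^\alpha\le U_0^\gamma$. Fix a small $\epsilon>0$. For $l\ge n^\epsilon$ the penalty in (\ref{ahat}) exceeds the error with high probability, and for $l<n^\epsilon$ the error is $\prec n^{\epsilon(1+\alpha)-1/2}$. As $\Psi(l)\ge a$, we conclude that $(a-\hat a)^+\prec n^{-1/2}$.

For the other side, extend $e^{-z}$ from $[0,\infty)$ to a Schwartz function $\Phi$ whose moments of order at most $s$ vanish. By the Plancherel and Cauchy--Schwarz relations,
\[
\Psi(l)-a=\int g(z)\Phi(lz)dz\le C|g|_s\,l^{-s-1/2}.
\]
Take $l=\lceil U_0^{1+\epsilon}\rceil$ with $(1+\epsilon)(\alpha+3/2)<\gamma$. Then $\hat a-a\le C(l^{-s-1/2}+l^{\alpha+3/2}n^{-1/2})$ with high probability. Since $U_0^{-s-1/2}=U_0^\gamma n^{-1/2}$, the claim follows.\qed

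For $q\ge2$ the term $\hat a$ cancels from (\ref{Y}). Choose a perfect square $u_*\sim U_0^{1-\epsilon_*}$, where $\epsilon_*\in(0,1)$ is so small that $\hat a-a=o_*(u_*^\gamma n^{-1/2})$ if $q=1$. Call a block \textit{low} if it lies in $\{|u|<u_*\}$, and \textit{high} otherwise. Admissible blocks lie in $\{|u|\le n^{1/4}\}$. Put
\[
\xi_H(u)=\sqrt n\,(\Pi_n-\Pi)(He^{-iuy}).
\]

\begin{lemma}\label{l33}
With high probability, all blocks meeting $[0,n^{1/\kappa}]$ are admissible. On low blocks, $(\hat\phi/\hat L)(iu)\prec u_*^\gamma$ and $Y-\F g\prec u_*^\gamma n^{-1/2}$. On high admissible blocks,
\begin{gather}
(\hat\phi/\hat L)(j+iu)=(1+o_*(1))\,c(iu)^\gamma/A_0,\qquad j=0,\dots,q,\label{ratio}\\
Y(u)-\F g(u)=-\frac{c(iu)^\gamma}{A_0\sqrt n}\big\{\xi_{G-\hat t\cdot Z}(u)+o_*(1)\big\}.\label{lin}
\end{gather}
\end{lemma}

\proof Since $\gamma/\kappa<1/2$, Lemma~\ref{l21}(i) and (\ref{emp}) give the first claim, and $\hat L/L=1+o_*(1)$ at the points $j+iu$ with $u$ in a low block. On high admissible blocks, $L/\hat L-1\prec u^{-2}$ at these points by admissibility. This yields the claims on $\hat\phi/\hat L$.

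Let $\zeta=v(l+iu)$ and $\hat\zeta=\hat v(l+iu)$. The difference $\hat Z_{ml}(\hat\zeta)-Z_{ml}(\zeta)$ is a combination of $e^{-mx-ly}$ and $e^{-ly}$ with coefficients $\prec n^{-1/2}$. By Lemma~\ref{l21}(ii) and (\ref{emp}), these two functions times $e^{-iuy}$ have $\Pi_n$-means $\prec\la u\ra^{-\alpha}+n^{-1/2}$. Using (\ref{zero}) and then $|\zeta-\theta|\le C/\la u\ra$, we obtain
\begin{equation}\label{cv}
\sqrt n\,\Pi_n\big[\hat Z_{ml}(\hat\zeta)e^{-iuy}\big]-\xi_{Z_{ml}(\theta)}(u)\prec\la u\ra^{-\alpha}+\la u\ra^{-1}+n^{-1/2}.
\end{equation}
The first sum in (\ref{Y}) becomes $\F g(u)$ when $\hat\Psi,\hat a$ are replaced by $\Psi,a$. So the bound on low blocks follows from (\ref{emp}), (\ref{exact}) and (\ref{cv}). On high admissible blocks, (\ref{exact}) and (\ref{ratio}) give
\[
(\hat\psi-\psi)(j+iu)=\frac{c(iu)^\gamma}{A_0\sqrt n}\big\{\xi_{ye^{-jy}}(u)+o_*(1)\big\}.
\]
Insert this and (\ref{cv}) into (\ref{Y}) and use the binomial formula to get (\ref{lin}).\qed

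The next lemma shows that the noise has nearly constant energy on a block and is nearly orthogonal to any given signal. Write $\ell_I=\|1\|_I^2$. On high blocks $\ell_I\ge\sqrt{u_*}/C$.

\begin{lemma}\label{l34}
Let $I$ range over the high blocks in $\{|u|\le n\}$, let $H,H'\in\{G\}\cup\{Z_{ml}(\theta):m,l\le d\}$, and let $f\in L^2(I)$ be a given deterministic function for each $I$. Then
\[
\la\xi_H,\xi_{H'}\ra_I=\ell_I\{\Pi(HH')+o_*(1)\},\qquad\la\xi_H,f\ra_I=o_*(\ell_I^{1/2}\|f\|_I).
\]
\end{lemma}

\proof Write $H_j=H(X_{j-1},X_j)$. By Lemma~\ref{l21}(ii), for all real $u$,
\begin{equation}\label{decay}
|\E[H_je^{-iuX_j}|\mathscr F_{j-1}]|+|\E[H_j^2e^{-iuX_j}|\mathscr F_{j-1}]|\le C(1+X_{j-1})^2\la u\ra^{-\alpha}.
\end{equation}
Let $\Delta_j(u)=H_je^{-iuX_j}-\E[H_je^{-iuX_j}|\mathscr F_{j-1}]$ and $S_j=\Delta_1+\dots+\Delta_j$. Define $\Delta_j',S_j'$ from $H'$ in the same way. Lemma~\ref{l22}, (\ref{decay}) and the inequalities of Minkowski and Burkholder give
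\begin{equation}\label{mart}
\|\xi_H-n^{-1/2}S_n\|_I\prec\ell_I^{1/2}u_*^{-\alpha},\qquad\big\|\|S_j\|_I\big\|_r\le C_r(n\ell_I)^{1/2}\quad(j\le n).
\end{equation}
So we may replace $\xi_H$ by $n^{-1/2}S_n$.

Put $\alpha'=\alpha\wedge\frac12$ and let $f_j\in L^2(I)$ be $\mathscr F_{j-1}$-measurable. Bounding the conditional variance by the second moment, and using (\ref{decay}) and Schur's test, we get
\begin{align*}
\E\big[|\la\Delta_j,f_j\ra_I|^2\big|\mathscr F_{j-1}\big]
&\le C(1+X_{j-1})^2\int_I\int_I|f_j(u)f_j(u')|\la u-u'\ra^{-\alpha}du\,du'\\
&\le C(1+X_{j-1})^2\ell_I^{1-\alpha'}\|f_j\|_I^2.
\end{align*}
Rosenthal's inequality (Hall and Heyde, 1980, Theorem~2.12) bounds the $r$th moment of a martingale by a constant times the $(r/2)$th moment of its predictable variation plus the sum of the $r$th moments of its increments. For $r\ge4$ it yields
\[
\Big\|\sum_{j=1}^n\la\Delta_j,f_j\ra_I\Big\|_r\le C_r(n\ell_I)^{1/2}\big(\ell_I^{-\alpha'/2}+n^{-1/4}\big)\max_j\big\|\|f_j\|_I\big\|_{2r}.
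\]
The choice $f_j=f$ proves the second claim. For the first, expand
\[
\la S_n,S_n'\ra_I=\sum_j\la\Delta_j,\Delta_j'\ra_I+\sum_j\la\Delta_j,S_{j-1}'\ra_I+\sum_j\la S_{j-1},\Delta_j'\ra_I.
\]
The last two sums are $o_*(n\ell_I)$ by the same inequality and (\ref{mart}). The first is $n\ell_I\{\Pi_n(HH')+o_*(1)\}$ by (\ref{decay}), and (\ref{emp}) completes the proof.\qed

Define $U\asymp U_0$ by the first of the following equations, where $W=W(k)$. The others follow by evaluating the integrals.
\begin{equation}\label{pin}
\begin{split}
R&=\frac{WU^{\kappa+2s}}{\pi n}\int_0^1t^{\kappa-1+s}(1-t^s)dt,\\
\mathcal R_n(k)&=\frac{WU^\kappa}{\pi n}\int_0^1t^{\kappa-1}(1-t^s)dt=\frac R{U^{2s}}+\frac{WU^\kappa}{\pi n}\int_0^1t^{\kappa-1}(1-t^s)^2dt.
\end{split}
\end{equation}

\noindent\textit{Proof of Theorem~\ref{t2}.} All bounds below hold with high probability, and $o(1)$ is deterministic and uniform on $\K$. The shrinkage (\ref{stein}) moves $Y$ by at most $\hat\Sigma_I^{1/2}$ in $\|\cdot\|_I$. By Lemma~\ref{l33}, the total squared error on low blocks is therefore $\prec u_*^\kappa/n$, which is $o_*(\mathcal R_n(k))$.

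On a high admissible block, put $T_I=\|\F g\|_I^2$ and $N_I=\|Y-\F g\|_I^2$. The function $|u|^\gamma$ is constant on $I$ up to a factor $1+O(u_*^{-1/2})$, and $\hat V=V+o(1)$ is bounded below. Lemmas~\ref{l32}--\ref{l34}, with $f=\overline{(iu)^\gamma}\F g$, give
\begin{gather*}
N_I=(1+o_*(1))\frac{c^2\hat V}{A_0^2n}\big\||u|^\gamma\big\|_I^2\le(1+o(1))\frac Wn\big\||u|^\gamma\big\|_I^2,\\
\hat\Sigma_I=(1+1/d+o_*(1))N_I,\qquad\la Y-\F g,\F g\ra_I=o_*(\sqrt{N_IT_I}).
\end{gather*}
Hence $\|Y\|_I^2=(1+o_*(1))(T_I+N_I)$, and the shrinkage factor $\hat\omega$ in (\ref{stein}) satisfies
\[
\frac{N_I}{T_I+N_I}\le1-\hat\omega\le\Big(1+\frac2d\Big)\frac{N_I}{T_I+N_I}.
\]
It follows that, for every $\omega\in[0,1]$,
\begin{align*}
\|\F\hat g_n-\F g\|_I^2&\le(1+o(1))\{(1-\hat\omega)^2T_I+\hat\omega^2N_I\}\\
&\le(1+o(1))\frac{T_IN_I}{T_I+N_I}\le(1+o(1))\{(1-\omega)^2T_I+\omega^2N_I\}.
\end{align*}
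Take $\omega=\sup_{u\in I}(1-|u/U|^s)^+$, so that $1-\omega\le|u/U|^s$ on $I$. Blocks which are not admissible lie in $\{|u|>U\}$, and their error is $\|\F g\|_I^2$. Summing over all high blocks, we bound the error by
\[
(1+o(1))\Big\{\frac{U^{-2s}}{2\pi}\int_{|u|\ge u_*}|u|^{2s}|\F g|^2du+\frac W{\pi n}\int_0^Uu^{2\gamma}\big(1-(u/U)^s\big)^2du\Big\}.
\]
Since $wk_0$ is a fixed element of $H^s$, the first term is at most $(R+o(1))U^{-2s}$. By (\ref{pin}), $\|\hat g_n-g\|^2\le(1+o(1))\mathcal R_n(k)$ with high probability. On this event $\|\hat g_n\|\le n$ for large $n$, so $\|w(\hat k_n-k)\|\le\|\hat g_n-g\|$. Off this event the squared loss is $O(n^2)$, and its contribution to the risk is negligible.\qed

\section{Information and lower risk bounds}

We perturb $k$ in directions which lie in the range of the adjoint of the branching generator $cz\partial_z^2-bz\partial_z$. For these the score can be written down exactly. Fix a real $f\in C_c^\infty(0,\infty)$. For $u\ge1$ and $\vartheta\in\mathbb R$ let
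\begin{equation}\label{h}
F(z)=f(z)\cos(uz+\vartheta),\qquad h=-u^{-2}\{(czF)''+(bzF)'\}.
\end{equation}
Thus $h=czF+u^{-1}\re(f_{u,\vartheta}e^{iuz})$, where $f_{u,\vartheta}$ stays bounded in $C_c^\infty(0,\infty)$.

\begin{lemma}\label{l41}
Let $k\in\M$ be bounded away from zero on the support of $f$. In the model $k+th$, the density of $(X_0,\dots,X_n)$ is smooth in $t$, both a.e.\ and in $L^1$. Its Fisher information at $t=0$ is $\mathcal I_0+n\mathcal I_1$, where $\mathcal I_0+\mathcal I_1\le C_fu^{-2\gamma}$. If $u\to\infty$ and $k\Rightarrow k_0$, then uniformly in $\vartheta$,
\[
u^{2\gamma}\mathcal I_1\to\frac{A^2}2\int_0^\infty f^2D,
\]
where $A$ and $D$ belong to $k_0$.
\end{lemma}

\proof Let $\tilde F$ be the Laplace transform of $F$. Integration by parts gives $\int(1-e^{-\lambda z})h(z)dz=-u^{-2}\phi(\lambda)\tilde F'(\lambda)$. By (\ref{LQ}), the perturbation multiplies $L$ by $\exp\{tu^{-2}(\tilde F-\tilde F(0))\}$ and $Q$ by $\exp\{tu^{-2}(\tilde F-\tilde F\circ v)\}$. These are transforms of convolution exponentials of finite signed measures, which proves smoothness. The derivatives at $t=0$ satisfy
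\[
u^2\dot p_\infty=p_\infty*F-\tilde F(0)p_\infty,\qquad u^2\dot p(x,\cdot)=p(x,\cdot)*F-p(x,\cdot)*\nu,
\]
where $\nu$ has Laplace transform $\tilde F\circ v$. The scores of the successive observations are martingale differences. So the information is $\mathcal I_0+n\mathcal I_1$ with $\mathcal I_0=\int\dot p_\infty^2/p_\infty$ and $\mathcal I_1=\Pi(\dot p/p)^2$.

We claim that $|\Gamma*F|\le Cu^{-\alpha}\Gamma$. Let $f$ be supported in $[z_1,z_2]$. The left side vanishes on $[0,z_1]$. On $[z_1,z_2+1]$, use $\int|\F\Gamma||\F F|\le Cu^{-\alpha}$. For $y>z_2+1$, integrate by parts $\lceil\alpha\rceil$ times and use $|\Gamma^{(j)}(y-z)|\le C\Gamma(y)$ for $z\in[z_1,z_2]$. This proves the claim, and the argument applies equally to the scale $c/b$. By convolution,
\begin{equation}\label{dom}
|p(x,\cdot)*F|\le Cu^{-\alpha}p(x,\cdot),\qquad|p_\infty*F|\le Cu^{-\alpha}p_\infty.
\end{equation}
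Also $|\tilde F(0)|\le Cu^{-\alpha}$. Next, the Poisson representation gives
\[
\frac{\Gamma*\nu(y)}{\Gamma(y)}=\int F(z)e^{-\theta z}\sum_{j\ge0}\frac{(\theta zy/\sigma)^j}{j!\,\alpha(\alpha+1)\cdots(\alpha+j-1)}\,dz.
\]
The series is entire in $z$ and is at most $Ce^{C\sqrt y}$ in modulus on bounded complex sets. By repeated integration by parts, the ratio is at most $Cu^{-\alpha-1}e^{C\sqrt y}$ in modulus. The Cauchy--Schwarz inequality for $\rho_x$ now yields
\[
\int\frac{(p(x,\cdot)*\nu)^2}{p(x,\cdot)}\le\int\frac{(\Gamma*\nu)^2}\Gamma\le Cu^{-2\alpha-2}.
\]
This proves the bound on $\mathcal I_0+\mathcal I_1$, and shows that $\nu$ does not affect the limit.

Now take a sequence with $u\to\infty$, $k\Rightarrow k_0$ and arbitrary phases. A superscript $0$ will refer to $k_0$. Put $\Xi(x,y)=u^\alpha(p(x,\cdot)*F)(y)$. By Fourier inversion,
\[
\Xi(x,y)=\re\frac{e^{i(uy+\vartheta)}}{2\pi}\int e^{i\xi y}\F f(\xi)\,u^\alpha Q(i(u+\xi))e^{-xv(i(u+\xi))}d\xi.
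\]
Since $u^\alpha\la u+\xi\ra^{-\alpha}\le C\la\xi\ra^\alpha$, Lemma~\ref{l21}(i) and dominated convergence show that $\Xi-\Xi^0\to0$ pointwise, where
\[
\Xi^0(x,y)=Ae^{-\theta x}f(y)\cos(uy+\vartheta-\pi\alpha/2).
\]
By Lemma~\ref{l23}, along a subsequence $p_\infty\Xi^2/p-p_\infty^0(\Xi^0)^2/p^0\to0$ a.e. By (\ref{dom}) and Lemma~\ref{l21}(iii), this difference is dominated by $C(p_\infty p+p_\infty^0p^0)$, which converges in $L^1(dx\,dy)$. Hence its integral tends to zero. The integral of the second term is $A^2\int f^2D\cos^2(uy+\vartheta-\pi\alpha/2)dy$, and the Riemann--Lebesgue lemma finishes the proof.\qed

We need two known tools. The van Trees inequality (Gill and Levit, 1995) concerns a smooth one-parameter model with information $\mathcal I(t)$ and a smooth compactly supported prior density with information $\mathcal I_*$. It states that any estimator of a functional with constant derivative $\Lambda$ has Bayes quadratic risk at least $\Lambda^2/(\E\,\mathcal I(t)+\mathcal I_*)$.

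The second tool is the local cosine basis of Coifman and Meyer (1991). There is a real smooth $\chi$, supported in $[-1/2,3/2]$ and with $\int\chi^2=1$, such that for every $\ell>0$ the functions
\[
e_{mj}(z)=\sqrt2\,\chi_m(z)\cos(u_j(z-m\ell)),\qquad\chi_m(z)=\ell^{-1/2}\chi(z/\ell-m),\quad u_j=\pi(j+\tfrac12)/\ell,
\]
with $m\in\mathbb Z$ and $j\ge0$, are orthonormal in $L^2(\mathbb R)$.

\medskip
\noindent\textit{Proof of Theorem~\ref{t3}.} Take $M_r=2\int z^rk_0$. Then $\K_\delta\subset\K$, and Theorem~\ref{t2} gives the upper bound. We prove the lower bound in three steps.

\textit{Step 1: the prior.} Let $J=A^2D/(cG)^2$, computed at $k_0$. This function is locally bounded on $(0,\infty)$, and $W(k_0)=\int1/J$. For $1\le m\le\ell^{-2}$ put $\tau_m=1/\int\chi_m^2J$, and let $W_\ell=\ell\sum_m\tau_m$. By Lebesgue's differentiation theorem and Fatou's lemma,
\begin{equation}\label{Wl}
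\liminf_{\ell\to0}W_\ell\ge W(k_0).
\end{equation}
Fix small $\ell,\epsilon>0$, and define $U$ by the first equation of (\ref{pin}) with $W_\ell$ in place of $W$. Let $\iota=(m,j)$ range over $1\le m\le\ell^{-2}$ and $\epsilon U\le u_j\le(1-\epsilon)U$. There are $O(U)$ such indices. Define $h_\iota$ by (\ref{h}) with $f=\sqrt2\chi_m/(cG)$, $u=u_j$ and $\vartheta=-u_jm\ell$. For each fixed $s'\ge0$, uniformly in $\iota$,
\begin{equation}\label{eh}
|e_\iota|_{s'}=(1+o(1))u_j^{s'},\qquad|wh_\iota-e_\iota|_{s'}=O(U^{s'-1}).
\end{equation}
Let the $\zeta_\iota$ be independent with a common smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\epsilon$. Put
\[
k_t=k_0+\sum_\iota t_\iota h_\iota,\qquad t_\iota=\varsigma_\iota\zeta_\iota,\qquad\varsigma_\iota^2=\frac{\tau_mu_j^{2\gamma}}n\big((U/u_j)^s-1\big)\asymp U^{-2s-1}.
\]

\textit{Step 2: the constraints.} By (\ref{eh}) and (\ref{pin}),
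\[
\E\Big|\sum_\iota t_\iota e_\iota\Big|_s^2\longrightarrow\frac{W_\ell U^{\kappa+2s}}{\pi n}\int_\epsilon^{1-\epsilon}t^{\kappa-1+s}(1-t^s)dt=:R'<R,
\]
where $R'$ does not depend on $n$. Let $\la\cdot,\cdot\ra_s$ be the inner product of $|\cdot|_s$. By Bessel's inequality, the variance of this quadratic form is at most
\[
CU^{-4s-2}\sum_{\iota,\iota'}\la e_\iota,e_{\iota'}\ra_s^2\le CU^{-4s-2}\sum_\iota|e_\iota|_{2s}^2=O(1/U).
\]
Also $\E|\sum t_\iota(wh_\iota-e_\iota)|_s^2=O(U^{-2})$. Hence $|w(k_t-k_0)|_s^2\to R'$ in probability.

Next, $k_t-k_0$ is supported in a fixed compact subset of $(0,\infty)$ and has derivative $O(U^2)$, while $\sum\varsigma_\iota^2\sup|h_\iota|^2=O(U^{-2s})$. Hoeffding's inequality on a grid of polynomial size gives $\sup|k_t-k_0|\le U^{-s/2}$ with probability tending to one.

Let $\mathcal G$ be the set of $t$ with $|w(k_t-k_0)|_s^2\le R$ and $\sup|k_t-k_0|\le2U^{-s/2}$. For large $n$, $t\in\mathcal G$ implies $k_t\in\K_\delta$, and $k_t\Rightarrow k_0$ along any sequence of such $t$. Let $\mathcal G_\iota$ be the event that $t$ stays in $\mathcal G$ when $t_\iota$ runs over the convex hull of its support. This event depends only on the other coordinates. Changing $t_\iota$ alters the two norms by $O(U^{-1/2})$ and $O(U^{-s-1/2})$ respectively. Therefore $\min_\iota\mathbf P(\mathcal G_\iota)\to1$.

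\textit{Step 3: the Bayes risk.} By Bessel's inequality,
\[
\sup_{t\in\mathcal G}\E_{k_t}\|w(\tilde k_n-k_t)\|^2\ge\sum_\iota\E\big[1_{\mathcal G_\iota}\la w(\tilde k_n-k_t),e_\iota\ra^2\big].
\]
In the term $\iota$, condition on the other coordinates and apply the van Trees inequality in $t_\iota$. The derivative of $\la wk_t,e_\iota\ra$ is $1+O(1/U)$ by (\ref{eh}). On $\mathcal G_\iota$, Lemma~\ref{l41} shows that the information is $(1+o(1))nu_j^{-2\gamma}/\tau_m$, uniformly. So the right side is at least
\[
\sum_\iota\frac{1-o(1)}{nu_j^{-2\gamma}/\tau_m+(1+\epsilon)\varsigma_\iota^{-2}}
\ge\frac{1-o(1)}{1+\epsilon}\sum_\iota\frac{\tau_mu_j^{2\gamma}}n\big(1-(u_j/U)^s\big).
\]
The last sum is asymptotic to $(\pi n)^{-1}W_\ell U^\kappa\int_\epsilon^{1-\epsilon}t^{\kappa-1}(1-t^s)dt$. By Lemma~\ref{l24}, $\mathcal R_n(k_t)/\mathcal R_n(k_0)\to1$ uniformly on $\mathcal G$. Letting $n\to\infty$ and then $\epsilon\to0$, we see from (\ref{pin}) that the lower limit in the theorem is at least $(W_\ell/W(k_0))^{2s/(\kappa+2s)}$. Now use (\ref{Wl}).\qed

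\noindent\textit{Proof of Proposition~\ref{p4}.} The nonnegative $C^1$ functions supported in $[z_1,z_2]$ with $C^1$-norm at most $\epsilon$ form a complete metric space $\mathcal C$, contained in some $\M$. By Lemma~\ref{l23}, the sets
\[
\mathcal C_m=\big\{k\in\mathcal C:\E_k[1\wedge\mu(|\tilde k_n-k|)]\le mn^{-1/6}\mbox{ for all }n\big\}
\]
are closed. If the proposition fails, they cover $\mathcal C$, and by Baire's theorem some $\mathcal C_m$ contains an open ball of $\mathcal C$. By convexity this ball contains a function $k_1$ which is positive on $(z_1,z_2)$ and has norm less than $\epsilon$.

Define $h$ by (\ref{h}) with $0\ne f\in C_c^\infty(z_1,z_2)$, $\vartheta=0$ and $u=n^{1/(2\alpha+6)}$. For large $n$ we have $\|h\|_{C^1}\le Cu$ and $\mu(|h|)\ge1/C$. For a small fixed $\delta>0$, the segment $\{k_1+th:0\le t\le\delta/u\}$ lies in the ball. The $L^1$-norm of the derivative of a density is at most the square root of the information. So by Lemma~\ref{l41}, the laws of the sample at the two ends have total variation distance at most $C\delta\sqrt n\,u^{-\gamma-1}=C\delta$, which we may take below $1/2$. By the triangle inequality, the two truncated risks add up to at least $\delta\mu(|h|)/(2u)$ for large $n$. As $1/(2\alpha+6)<1/6$, this contradicts the definition of $\mathcal C_m$.\qed

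\end{document}
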